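\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\U}{{\mathcal U}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\Unif}{\textnormal{Unif}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\Cov}{\operatorname{Cov}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Uncorrelatedness sets of completely dependent discrete uniform random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The uncorrelatedness set of $X$ and $Y$ consists of the pairs $(j,l)\in{\mathbb N}^2$ with $\Cov(X^j,Y^l)=0.$ By slightly perturbing independence, one can make any subset of $\{1,\dots,k\}^2$ the uncorrelatedness set of two random variables uniform on $\{1,\dots,k+2\}.$ We ask whether such examples can be strengthened so that $Y$ is a function of $X,$ both being uniform on $\{1,\dots,n\}$ for some $n.$ This is always possible, and in the worst case the least $n$ is $e^{(2/3+o(1))k}.$ For the square with one fixed point $(j,l)$ removed, the constant $2/3$ becomes $(H_j+H_l)/(j+l+1),$ where $H_j$ is the $j$th harmonic number. For the whole square, the least $\log n$ has order $\sqrt{k\log k}.$
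\end{abstract}

{\bf Keywords}: Uncorrelatedness set, discrete uniform distribution, complete dependence, integer-valued polynomial, Vandermonde determinant

{\bf 2020 MSC:} 60E05, 62H20, 05B30, 11C08

\section{Introduction and preliminaries}

Independence of random variables is often replaced by weaker conditions on their moments, of which uncorrelatedness is the most familiar. Testing this condition on all pairs of powers gives the following notion.

\begin{definition}\cite{proc}
For random variables $X$ and $Y$ with all moments finite, the {\it uncorrelatedness set} is
$$\U(X,Y)=\{(j,l)\in{\mathbb N}^2:\Cov(X^j,Y^l)=0\},\qquad {\mathbb N}=\{1,2,\dots\}.$$
\end{definition}

Ostrovska \cite{proc} found a wide class of marginal distributions for which this set can be prescribed at will. Turan, Ostrovska and \"Ozban \cite{too} began the study of discrete uniform marginals. They worked with three-point supports and obtained, among other examples, finite uncorrelatedness sets of every size. Their method is to solve a homogeneous linear system for the deviation from independence, and then to scale the solution down until all probabilities are non-negative \cite[Remark 1.1]{too}. It therefore says nothing about how strong the dependence can be.

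Here we determine how far existence results of this kind can be improved in that respect, and how many values the improvement costs. Write $[n]=\{1,\dots,n\}$ and $Q_k=[k]^2.$ We use the uniform distributions $\Unif[n],$ of which $\Unif[3]$ is singled out in \cite[Section 4]{too}. By Birkhoff's theorem, the extreme joint laws with these marginals are those with $Y=\pi(X)$ for a permutation $\pi.$ Such $X$ and $Y$ are called {\it completely dependent}, see \cite{lancaster}.

\begin{definition}
For a finite $\A\subset{\mathbb N}^2,$ let $N(\A)$ be the least $n$ for which there are completely dependent $X,Y\sim\Unif[n]$ with $\U(X,Y)=\A.$
\end{definition}

Completely dependent pairs can approximate independent ones in distribution \cite{ks}, which makes covariances small but need not make them vanish. Exact vanishing for low powers has been studied under the name of orthogonal Latin hypercubes. For $n\ge2,$ the pair $(1,1)$ can belong to $\U(X,\pi(X))$ exactly when $n\ne3$ and $n\not\equiv2\pmod4$ \cite{lbst}, and the designs in \cite{ye} also provide $(1,2)$ and $(2,1).$ We know of no earlier result that realizes an arbitrary finite set.

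We prove that $N(\A)$ exists for every finite $\A$ and that, as $k\to\infty,$
\begin{equation}\label{worst}
\max_{\A\subseteq Q_k}\log N(\A)=\Big(\frac23+o(1)\Big)k .
\end{equation}
Without complete dependence, $k+2$ values are enough. For each fixed $(j,l)$ we also prove
\begin{equation}\label{punct}
\log N\big(Q_k\setminus\{(j,l)\}\big)=\big(\kappa(j,l)+o(1)\big)k,\qquad
\kappa(j,l):=\frac{H_j+H_l}{j+l+1},
\end{equation}
where $H_j=1+\frac12+\dots+\frac1j.$ In contrast, there are absolute constants $c_1,c_2>0$ such that, for large $k,$
\begin{equation}\label{square}
c_1\sqrt{k\log k}\le\log N(Q_k)\le c_2\sqrt{k\log k}.
\end{equation}
Thus it is much harder to keep one given covariance non-zero than to make all $k^2$ of them vanish.

A finitely supported real matrix $(b_{uv})_{u,v\in{\mathbb Z}}$ will be identified with the Laurent polynomial $B=\sum b_{uv}x^uy^v.$ It is a matrix {\it on} $S$ if its support lies in $S\times S,$ and it is {\it balanced} if all its row and column sums are zero. Put
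$$\|B\|=\sum|b_{uv}|,\qquad M_{j,l}(B)=\sum b_{uv}u^jv^l.$$
Let $J$ be the all-one matrix on $[n]$ and let $P=\sum_u x^uy^{\pi(u)}$ be the matrix of $\pi.$ For $X\sim\Unif[n]$ and $Y=\pi(X),$ one has
\begin{equation}\label{cov}
n\Cov(X^j,Y^l)=M_{j,l}(P-J/n).
\end{equation}

\begin{remark}\label{pos}
Let $G(x)=\prod_{i=0}^k(x^{a_i}-1),$ where $a_i\in{\mathbb N},$ and put
$$Z_G=xy\big(G(x)(y-1)+(x-1)G(y)\big).$$
This matrix is balanced. Moreover, $M_{j,l}(Z_G)$ is zero on $Q_k$ and positive on ${\mathbb N}^2\setminus Q_k.$ Indeed, summing $u^j$ against the coefficients of $xG(x)$ gives the iterated forward difference of $u^j$ at $u=1$ with steps $a_0,\dots,a_k.$ This difference is zero for $j\le k$ and positive for $j>k.$
\end{remark}

The lower bounds are proved in Section \ref{sec:sets}. The matching examples are built in Section \ref{sec:det}, and Section \ref{sec:op} lists some questions that remain.

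\section{Properties of uncorrelatedness sets}\label{sec:sets}

We first record what the method of \cite{too} gives when the joint law is unrestricted.

\begin{observation}\label{obs}
For each $\A\subseteq Q_k$ there are $X,Y\sim\Unif[k+2]$ with $\U(X,Y)=\A.$
\end{observation}

\begin{proof}
Since a Vandermonde matrix is invertible, for each $j\in[k]$ there is $e_j(x)=\sum_{u=1}^{k+1}e_{ju}x^u$ with $\sum_u e_{ju}u^i=\delta_{ij}$ for $0\le i\le k.$ Take $G=(x-1)^{k+1}$ and
$$B=\tau Z_G+\sum_{(j,l)\in Q_k\setminus\A}e_j(x)e_l(y).$$
Then $B$ is balanced. By Remark \ref{pos}, for all but countably many real $\tau$ the zero set of $M_{j,l}(B)$ in ${\mathbb N}^2$ is $\A.$ With $n=k+2$ and small $\varepsilon>0,$ the matrix $J/n^2+\varepsilon B$ is the required joint law.
\end{proof}

In the rest of this section, $X\sim\Unif[n]$ with $n\ge2,$ and $Y=\pi(X)$ for a permutation $\pi.$ The covariances now obey arithmetic restrictions. For polynomials $\varphi$ and $\chi,$ set
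$$\Gamma(\varphi,\chi)=n\Cov(\varphi(X),\chi(Y))
=\sum_{u=1}^n\varphi(u)\chi(\pi(u))-\frac1n\sum_{u=1}^n\varphi(u)\sum_{u=1}^n\chi(u).$$
If $\varphi$ has degree $d$ and is {\it integer-valued}, that is, $\varphi({\mathbb Z})\subseteq{\mathbb Z},$ then $\varphi(u)=\sum_{i=0}^dc_i\binom{u-1}{i}$ with integers $c_i.$ Consequently,
\begin{equation}\label{sum}
\sum_{u=1}^n\varphi(u)=\sum_{i=0}^dc_i\binom n{i+1}=n\sum_{i=0}^d\frac{c_i}{i+1}\binom{n-1}{i}.
\end{equation}
The letter $p$ always denotes a prime, and $\ord_p$ is the $p$-adic valuation.

\begin{lemma}\label{pint}
Suppose that $(p-1,p-1)\in\U(X,Y).$ Then $\ord_p\Gamma(\varphi,\chi)\ge0$ for all integer-valued $\varphi$ and $\chi$ of degree at most $p^2-2.$
\end{lemma}

\begin{proof}
Let $b=\ord_pn.$ The case $b=0$ is clear. If $b\ge2,$ then \eqref{sum} shows that $p^{b-1}$ divides both $\sum\varphi(u)$ and $\sum\chi(u),$ and the claim follows from $2(b-1)\ge b.$ If $b=1,$ then
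$$\sum_{u=1}^nu^{p-1}\equiv(p-1)n/p\not\equiv0\pmod p.$$
In this case $\Gamma(u^{p-1},u^{p-1})$ is not an integer, although it is zero by assumption. So $b=1$ cannot occur.
\end{proof}

It follows that a single non-zero covariance in a large square must be very large.

\begin{theorem}\label{lower}
Fix $(j,l)\in{\mathbb N}^2.$ If $\U(X,Y)\cap Q_k=Q_k\setminus\{(j,l)\},$ then
$$\log n\ge\big(\kappa(j,l)-o(1)\big)k\qquad(k\to\infty),$$
where the $o(1)$ does not depend on $n$ or $\pi.$
\end{theorem}

\begin{proof}
Let $k$ be large, and put $\gamma=\Gamma(u^j,u^l).$ By \eqref{sum}, the number $(j+1)!\,\gamma$ is a non-zero integer. Also, $|\gamma|\le n^{j+l+1}.$ For any $\varphi=\sum\varphi_iu^i$ and $\chi=\sum\chi_iu^i$ of degree at most $k,$ the hypothesis and bilinearity give
\begin{equation}\label{bil}
\Gamma(\varphi,\chi)=\varphi_j\chi_l\gamma.
\end{equation}

Let $\sqrt{k+1}<p\le k.$ Then $p-1>j,$ so $(p-1,p-1)\in\U(X,Y).$ With $s=s_j(p):=\min\{j,\lfloor(k-j)/p\rfloor\},$ define
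$$\varphi(u)=u^{j-s}\Big(\frac{u-u^p}{p}\Big)^s.$$
This polynomial is integer-valued by Fermat's little theorem. Its degree is at most $k,$ and $\varphi_j=p^{-s}.$ Define $\chi$ in the same way with $l$ in place of $j.$ Lemma \ref{pint} and \eqref{bil} yield $\ord_p\gamma\ge s_j(p)+s_l(p).$ By the prime number theorem,
$$\sum_{\sqrt{k+1}<p\le k}s_j(p)\log p=\sum_{i=1}^j\ \sum_{\sqrt{k+1}<p\le(k-j)/i}\log p=(H_j+o(1))k,$$
and likewise for $l.$ Hence
$$\log\big((j+1)!\,n^{j+l+1}\big)\ge\log\big|(j+1)!\,\gamma\big|\ge(H_j+H_l-o(1))k.\qedhere$$
\end{proof}

The case $j=l=1$ can be read as a rule by which some uncorrelated pairs force another one.

\begin{corollary}
Let $\varepsilon>0,$ let $k$ be sufficiently large in terms of $\varepsilon,$ and let $n\le e^{(2/3-\varepsilon)k}.$ If $X,Y\sim\Unif[n]$ are completely dependent and $Q_k\setminus\{(1,1)\}\subseteq\U(X,Y),$ then $X$ and $Y$ are uncorrelated.
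\end{corollary}

For the whole square there is a weaker obstruction. Its proof adapts Boyd's roots-of-unity argument for polynomials with coefficients $\pm1$ \cite{boyd}; see also \cite[Section 4]{bgpw}.

\begin{proposition}\label{lowsq}
There is an absolute constant $c_1>0$ such that, for large $k,$ the inclusion $Q_k\subseteq\U(X,Y)$ implies $\log n\ge c_1\sqrt{k\log k}.$
\end{proposition}

\begin{proof}
Put $\omega=\sqrt{k\log k}.$ We may assume that $\log n\le\omega.$ By the prime number theorem, it suffices to show that every $p\in(\omega/20,\omega/10]$ divides $n.$ For such $p$ and large $k,$
\begin{equation}\label{normineq}
(p-1)\log(2n^2)\le0.3\,k\log k<(k+1)\log p.
\end{equation}

The integer matrix $B=nP-J$ has $M_{j,l}(B)=0$ for $0\le j,l\le k.$ Therefore its Taylor expansion at $(1,1)$ has no terms of total degree at most $k.$ Let $\zeta=e^{2\pi i/p}.$ For all $p$th roots of unity $\xi$ and $\eta,$ the number $B(\xi,\eta)$ is divisible by $(1-\zeta)^{k+1}$ in ${\mathbb Z}[\zeta],$ so its norm is divisible by $p^{k+1}.$ Its conjugates have modulus at most $2n^2.$ By \eqref{normineq}, $B(\xi,\eta)=0.$

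Let $n_r$ count the $u\in[n]$ with $u\equiv r\pmod p,$ and let $n_{rs}$ count those among them with $\pi(u)\equiv s\pmod p.$ Fourier inversion gives $n\cdot n_{rs}=n_rn_s,$ so $n$ divides every $n_r^2.$ If $p\nmid n,$ then two of the $n_r$ differ by $1,$ which contradicts $n\ge2.$
\end{proof}

\section{Some related polynomials and their applications}\label{sec:det}

The examples are obtained in three steps. We solve the moment equations approximately, express the error by a small integer matrix, and remove it by local changes prepared in advance. This plan is the absorption method of combinatorics, used for designs by Keevash \cite{keevash}. The linear algebra takes place modulo a polynomial derived from the Vandermonde determinant.

From now on, $k$ is large and $\omega=\sqrt{k\log k},$ $m=\lceil\omega\rceil.$ Implied constants are absolute. The first lemma is a variant of Atkinson's estimate for products of binomials \cite{atkinson}.

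\begin{lemma}\label{G}
There are $a_0,\dots,a_k\in[m]$ such that $G(x)=\prod_{i=0}^k(x^{a_i}-1)$ satisfies $\log\|G\|=O(\omega).$
\end{lemma}

\begin{proof}
Let $V(x)=\det[x^{uv}]_{u,v=0}^{m-1}.$ For $|x|=1,$ Vandermonde's formula and Hadamard's inequality give
$$\prod_{a=1}^{m-1}|x^a-1|^{m-a}=|V(x)|\le m^{m/2}.$$
Put $r=(k+1-m)/\binom m2.$ The numbers $r(m-a),$ $1\le a<m,$ have sum $k+1-m,$ so there are integers $\nu_a\ge r(m-a)$ with sum $k+1.$ Take $G=\prod_a(x^a-1)^{\nu_a}.$ On the unit circle,
$$|G|\le2^m|V|^r\le2^mm^{k/(m-1)}=e^{O(\omega)}.$$
The same bound holds for each coefficient of $G,$ and $\deg G\le(k+1)m.$
\end{proof}

Fix this $G$ and let $g=\deg G,$ so that $m<g\le(k+1)m.$ For matrices, $B\equiv B'$ will mean that $B-B'$ lies in the ideal $(G(x),G(y))$ of ${\mathbb R}[x^{\pm1},y^{\pm1}].$ Call $B$ {\it integral} if it is congruent to an integer matrix. Three facts will be used.
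\begin{enumerate}
\item[(a)] If $B\equiv0,$ then $M_{j,l}(B)=0$ on $Q_k,$ because $(x-1)^{k+1}$ divides $G.$
\item[(b)] If $B\equiv0,$ then $B(x^d,y^e)\equiv0$ for all $d,e\in{\mathbb Z},$ because $G(x)$ divides $G(x^d).$
\item[(c)] Every matrix is congruent to a unique matrix on $[g],$ and it is integral exactly when the latter has integer entries. This holds because $G$ is monic and $G(0)=\pm1.$
\end{enumerate}
Finally, put
$$L=\prod_{p\le m}p^{2\lfloor\log_pg\rfloor}.$$
Every $a_i$ divides $L,$ and Chebyshev's bound for the number of primes gives $\log L=O(\omega).$

\begin{lemma}\label{div}
If $n/L$ is a power of $2,$ then $J/n$ is integral.
\end{lemma}

\begin{proof}
Let $p\mid n.$ Write $n=p^bn'$ with $p\nmid n',$ and put $e=\lfloor\log_pg\rfloor.$ Then $b\ge2e\ge e+1.$ Set $z=x^{n'},$ $q=p^{e+1}$ and ${\mathcal O}={\mathbb Z}[x]/(G).$

If $a_i=p^ca'$ with $p\nmid a',$ then $a'\mid n'.$ Hence, over ${\mathbb F}_p,$ the polynomial $x^{a_i}-1=(x^{a'}-1)^{p^c}$ divides $(z-1)^{a_i}.$ It follows that $(z-1)^g\in p{\mathcal O}.$ Over ${\mathbb F}_p$ we also have $1+z+\dots+z^{q-1}=(z-1)^{q-1}.$ As $q>g,$ this sum belongs to $p{\mathcal O},$ and so does $z^q-1.$ Now $x+\dots+x^n$ is a multiple of
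$$(1+z+\dots+z^{q-1})\prod_{i=e+1}^{b-1}\big(1+z^{p^i}+\dots+z^{(p-1)p^i}\big),$$
and each of these $b-e$ factors lies in $p{\mathcal O}.$ Thus the entries of the matrix on $[g]$ congruent to $J$ are divisible by $p^{2(b-e)},$ and hence by $p^b.$
\end{proof}

The local changes come from the next lemma, a standard application of the pigeonhole principle. Put $t=100g^4.$

\begin{lemma}\label{T}
There is a polynomial $T$ of degree at most $t,$ with coefficients in $\{0,\pm1\}$ and $T(0)=1,$ such that $T(x^dy^e)\equiv0$ for all $d,e\in{\mathbb Z}.$
\end{lemma}

\begin{proof}
Let $\zeta_0,\dots,\zeta_{g-1}$ be the roots of $G,$ with multiplicity. By Newton's interpolation formula, the remainder of $x^i$ on division by $G$ is
$$\sum_{s=0}^{g-1}h_{i-s}(\zeta_0,\dots,\zeta_s)\prod_{r<s}(x-\zeta_r),$$
where $h_{i-s}$ is the complete symmetric polynomial, a sum of $\binom is$ monomials. Since $|\zeta_r|=1,$ the remainder has norm at most $(2t)^g$ for $0\le i\le t.$

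Consider the $2^{t+1}$ sums of subsets of $\{1,xy,\dots,(xy)^t\}.$ After reduction in both variables, each has $g^2$ integer coefficients of modulus at most $(t+1)(2t)^{2g}.$ There are at most $(2t)^{4g^3}<2^{t+1}$ possibilities, so two of the sums are congruent. Dividing their difference by its lowest term gives $T$ with $T(xy)\equiv0.$ It remains to apply (b).
\end{proof}

A {\it trade} is a matrix in which every non-zero row and column consists of one $+1,$ one $-1,$ and zeros. Its {\it indices} are the numbers of these rows and columns. Trades with no common index are {\it disjoint}. The {\it negative part} of a trade $D$ is the $0$--$1$ matrix marking its entries $-1.$ If a permutation matrix $P$ contains this negative part, then $P+D$ is again a permutation matrix.

The simplest trades are the {\it rectangles} $(x^u-x^{u'})(y^v-y^{v'}),$ where $u\ne u'$ and $v\ne v'.$ A rectangle on $[n]$ is {\it short} if $|u-u'|,|v-v'|\le n/2.$ For any matrix $Z=(z_{uv})$ and integer $\mu,$
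\begin{multline}\label{rect}
\sum_{u,v}z_{uv}(x^u-x^\mu)(y^v-y^\mu)\\
=Z(x,y)-Z(x,1)y^\mu-x^\mu Z(1,y)+Z(1,1)x^\mu y^\mu.
\end{multline}
This sum equals $Z$ if $Z$ is balanced. By (b), it is congruent to $Z$ if $Z$ is congruent to a balanced matrix.

\begin{lemma}\label{move}
Let $\Omega\subseteq[n]$ and $n\ge50t^2(|\Omega|+1).$
\begin{enumerate}
\item[(i)] For each short rectangle $R$ on $[n]$ there is a trade $D\equiv R$ on $[n]\setminus\Omega,$ with at most $4t$ indices, such that $R-D$ is also a trade.
\item[(ii)] For each $u\in[n]$ there is a polynomial $\lambda_u(x)\equiv x^u$ with exponents in $[n]\setminus\Omega$ and coefficients of modulus at most $10t^2/n.$
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $R$ is short, there are signs $\epsilon,\epsilon'$ such that $x^{\epsilon s}y^{\epsilon's}R$ is a matrix on $[n]$ for all integers $0\le s\le n/5.$ For $1\le d\le n/(5t),$ put
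$$D=R\cdot\big(1-T(x^{\epsilon d}y^{\epsilon'd})\big).$$
Then $D\equiv R,$ and both $D$ and $R-D$ are signed sums of translates of $R.$ Two of these translates share a row or a column for at most $2t$ values of $d.$ A translate occurring in $D$ has an index in $\Omega$ for at most $4t|\Omega|$ values. There are at least $10t(|\Omega|+1)$ values available, so a suitable one exists.

(ii) Choose $\epsilon$ in the same way and consider $x^u(1-T(x^{\epsilon d}))$ for $1\le d\le n/(5t).$ At most $t|\Omega|$ of these polynomials have an exponent in $\Omega,$ which leaves at least $n/(10t).$ Let $\lambda_u$ be their average. The bound follows because a given exponent occurs for at most $t$ values of $d.$
\end{proof}

The following trades will be used to remove unwanted points outside the square. Put $n_1=800t^3\|G\|=e^{O(\omega)}.$

\begin{lemma}\label{null}
There are trades $W_0,\dots,W_q\equiv0$ on $[n_1],$ with $q<n_1,$ such that for every $(j,l)\in{\mathbb N}^2\setminus Q_k$ some $M_{j,l}(W_i)$ is non-zero.
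\end{lemma}

\begin{proof}
By \eqref{rect} with $\mu=1,$ the matrix $Z_G$ is a sum of $q\le4\|G\|$ rectangles $R_1,\dots,R_q$ on $[g+1].$ Repeated use of Lemma \ref{move}(i), with $n=n_1,$ gives pairwise disjoint trades $D_i\equiv R_i.$ Put $W_i=R_i-D_i$ for $i\ge1,$ and $W_0=\sum D_i.$ These are trades, and they are congruent to zero because $Z_G\equiv0.$ Their sum is $Z_G,$ so Remark \ref{pos} applies.
\end{proof}

Next come two rounding lemmas. In the first, it is essential that $S$ does not depend on $B.$

\begin{lemma}\label{round}
Let $n\ge g.$ There are a set $S\subseteq[n]$ with $|S|=O(g^2\log n)$ and a norm $|\cdot|_*$ on the $g^2$-dimensional space of congruence classes such that:
\begin{enumerate}
\item[(i)] $|x^uy^v|_*\le1$ for all $u,v\in[n];$
\item[(ii)] every integral $B$ is congruent to an integer matrix $Z$ on $S$ with
$$\|Z\|\le g^2|B|_*+O(g^3\|G\|\log n).$$
\end{enumerate}
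\end{lemma}

\begin{proof}
Choose a $g$-element set $S_0\subseteq[n]$ for which the classes of $x^u,$ $u\in S_0,$ modulo $G$ have a determinant of largest modulus. They form a basis. By Cramer's rule, every $x^u$ with $u\in[n]$ has coordinates of modulus at most $1$ in this basis. Define $|B|_*$ as the largest modulus of an entry of the unique matrix on $S_0$ congruent to $B.$ This gives (i).

For (ii), we first treat one term $\theta x^u,$ where $\theta\in{\mathbb R}$ and $u\in[n].$ Put
$$I_d=\{v\in[n]:d\mid v-u,\ v\le gd\},\qquad I_d'=\{v\in[n]:d\mid v-u,\ v\le2gd\}.$$
Let $b=\lceil\log_2n\rceil,$ and let $S(u)$ be the union of the sets $I_d'$ for $d=1,2,4,\dots,2^{b-1}.$ It has at most $2gb$ elements and contains $u$ and $[g].$ We claim that
\begin{equation}\label{one}
\theta x^u\equiv z(x)+w(x),\qquad\|z\|\le|\theta|+1+2gb\|G\|,
\end{equation}
where $z$ has integer coefficients and exponents in $S(u),$ while $w$ has coefficients in $[0,1)$ and exponents in $[g].$

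Start with $z=\lfloor\theta\rfloor x^u$ and $w=\theta x^u-z,$ which is supported on $I_{2^b}=\{u\}.$ Suppose that $w$ is supported on $I_{2d}\subseteq I_d'.$ Go through the $v\in I_d'\setminus I_d$ in decreasing order. At each $v,$ subtract $\delta x^{v-gd}G(x^d)$ from $w,$ where $\delta$ is the fractional part of the current coefficient of $x^v.$ This makes that coefficient an integer and preserves the higher coefficients and the congruence class. The support stays in $I_d'.$ After these at most $g$ subtractions, move the integer parts of all coefficients from $w$ to $z.$ Now $w$ is supported on $I_d,$ and $\|z\|$ has grown by at most $2g+g\|G\|\le2g\|G\|.$ After $b$ such steps we reach $I_1=[g],$ which proves \eqref{one}.

Let $S=\bigcup_{u\in S_0}S(u),$ and replace $B$ by the congruent matrix on $S_0.$ Apply \eqref{one} in the variable $x$ to each of its $g^2$ terms. Apart from an integer matrix, this leaves a matrix supported on $[g]\times S_0$ with entries in $[0,g].$ Apply \eqref{one} in the variable $y$ to each term of the latter. Apart from another integer matrix, this leaves a matrix on $[g]$ with entries in $[0,g].$ The last matrix is integral, so its entries are integers by (c). The sum of the three integer matrices is the required $Z.$
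\end{proof}

The second lemma patches permutations along their alternating cycles, an idea known from budgeted matching problems; see \cite{grsz}.

\begin{lemma}\label{approx}
Let $w_{uv},$ $u,v\in[n],$ lie in the unit ball of a $d$-dimensional real normed space, and put $\Phi(B)=\sum b_{uv}w_{uv}.$ For each doubly stochastic $B$ on $[n]$ there is a permutation matrix $P$ such that $\Phi(P)$ is within $O(d^2\sqrt n)$ of $\Phi(B).$
\end{lemma}

\begin{proof}
Identify permutations with their matrices. By the theorems of Birkhoff and Carath\'eodory, $\Phi(B)$ is a convex combination of the images of $d+1$ permutations. We merge them two at a time. It is enough to approximate $(1-\theta)\Phi(\pi)+\theta\Phi(\sigma),$ where $0\le\theta\le1,$ within $(2d+4)s,$ where $s=\lceil\sqrt n\,\rceil.$

List $[n]$ by writing out the cycles of $\pi^{-1}\sigma$ one after another, and cut the list into at most $s$ blocks of length at most $s.$ A block $I$ consists of whole cycles and at most two arcs, so $|\pi(I)\setminus\sigma(I)|\le2.$ The vector $b_I=\sum_{u\in I}(w_{u\sigma(u)}-w_{u\pi(u)})$ has norm at most $2s.$ A vertex of the non-empty polytope
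$$\Big\{(\theta_I):0\le\theta_I\le1,\ \sum\theta_Ib_I=\theta\sum b_I\Big\}$$
has at most $d$ fractional coordinates. Given such a vertex, use $\sigma$ on the blocks with $\theta_I=1$ and $\pi$ on the others. The error is at most $2ds.$ The resulting map omits at most $2s$ values, so it becomes a permutation after at most $2s$ changes. These add at most $4s$ to the error.
\end{proof}

We can now solve the moment equations exactly. A {\it partial permutation matrix} is a $0$--$1$ matrix with at most one $1$ in each row and column.

\begin{theorem}\label{exact}
There is an absolute constant $C$ with the following property. Let $n\ge3,$ let $F$ be a balanced matrix on $[n]$ such that $J/n+F$ is integral, and let $P_0$ be a partial permutation matrix on $[n].$ If
\begin{equation}\label{size}
\|F\|+\|P_0\|+\|G\|+\sqrt n\le\frac{n}{(2g\log n)^C},
\end{equation}
then some permutation matrix $P$ on $[n]$ contains $P_0$ and satisfies $P\equiv J/n+F.$
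\end{theorem}

\begin{proof}
For $C\ge1,$ condition \eqref{size} implies $n\ge g.$ Take $S$ and $|\cdot|_*$ from Lemma \ref{round}. Put
$$K=\big\lceil C_0(g^6\sqrt n+g^3\|G\|\log n)\big\rceil,$$
where $C_0$ is large in terms of the absolute constants in Lemmas \ref{round} and \ref{approx}.

{\it Step 1: reserving trades.} Let $\mu=\lceil n/2\rceil.$ For $u,v\in S\setminus\{\mu\},$ the rectangles $\pm R_{uv}=\pm(x^u-x^\mu)(y^v-y^\mu)$ are short. By repeated use of Lemma \ref{move}(i), choose $K$ trades congruent to $R_{uv}$ and $K$ trades congruent to $-R_{uv}$ for each such pair, all disjoint from one another and from the indices of $P_0.$ The set $\Omega$ of indices used, including those of $P_0,$ always satisfies
$$|\Omega|\le2\|P_0\|+8tK|S|^2.$$
For $C$ large enough, \eqref{size} therefore gives
\begin{equation}\label{room}
100t^4\big(\|F\|+4|\Omega|+1\big)\le n,
\end{equation}
which justifies every use of Lemma \ref{move}. Let $P_1$ be the sum of $P_0$ and the negative parts of the reserved trades. It is a partial permutation matrix with $h\le|\Omega|$ ones.

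{\it Step 2: an approximate solution.} Let $J'$ be the all-one matrix on the $n-h$ rows and $n-h$ columns not occupied by $P_1.$ The matrix
$$B=(b_{uv})=J/n+F-P_1-J'/(n-h)$$
is balanced. Since $\|J/n-J'/(n-h)\|\le3h,$ we have $\|B\|\le\|F\|+4h.$ With the polynomials of Lemma \ref{move}(ii), put
$$B'=\sum b_{uv}\lambda_u(x)\lambda_v(y).$$
Then $B'\equiv B,$ and $B'$ is a matrix on $[n]\setminus\Omega.$ It is balanced because $\lambda_u(1)=1.$ By \eqref{room}, its entries have modulus at most $100t^4\|B\|/n^2\le1/n.$ Hence $J'/(n-h)+B'$ is doubly stochastic on the unoccupied rows and columns, and
$$P_1+J'/(n-h)+B'\equiv J/n+F.$$
Apply Lemma \ref{approx} on these rows and columns, with $w_{uv}$ the class of $x^uy^v.$ It completes $P_1$ to a permutation matrix $P_2$ with $|P_2-J/n-F|_*=O(g^4\sqrt n).$

{\it Step 3: removing the error.} The matrix $P_2-J/n-F$ is balanced and integral. By Lemma \ref{round}, it is congruent to an integer matrix $Z$ on $S$ with $\|Z\|\le K.$ By \eqref{rect}, it is then congruent to $\sum_{u,v\ne\mu}z_{uv}R_{uv}.$ For each non-zero term, add to $P_2$ exactly $|z_{uv}|$ reserved trades congruent to $-\operatorname{sgn}(z_{uv})R_{uv}.$ The result is a permutation matrix that still contains $P_0$ and is congruent to $J/n+F.$
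\end{proof}

It remains to choose $F.$ For $j\in[k],$ put
$$\Delta_j=\prod_{i=1}^j\operatorname{lcm}\big(1,2,\dots,\lfloor k/i\rfloor\big).$$
This number clears the denominator of the $j$th coefficient of any integer-valued polynomial of degree at most $k.$ Such denominator bounds are well known, see for example \cite{farhi}, and a proof is included below.

\begin{lemma}\label{f}
Let $L\mid n$ and $n\ge4k^2L.$ For each $j\in[k]$ there is an integral polynomial $f_j(x)=\sum_{u=1}^nf_{ju}x^u$ such that
$$\sum_uf_{ju}u^i=L^j\Delta_j\delta_{ij}\quad(0\le i\le k),\qquad\|f_j\|\le2\Delta_j\Big(\frac{2k^2L}{n}\Big)^j.$$
\end{lemma}

\begin{proof}
Put $\ell=n/L.$ For a polynomial $\varphi$ of degree at most $k,$ Markov's inequality states that $\max_{[0,\ell]}|\varphi'|\le(2k^2/\ell)\max_{[0,\ell]}|\varphi|.$ Since $\ell\ge4k^2,$ it implies $\max_{[0,\ell]}|\varphi|\le2\max_{u\in[\ell]}|\varphi(u)|.$ Applying it $j$ times, we get
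$$|\varphi^{(j)}(0)|\le2(2k^2/\ell)^j\max_{u\in[\ell]}|\varphi(u)|.$$
By the Hahn--Banach theorem, there are real $c_1,\dots,c_\ell$ such that, for all these $\varphi,$
$$\sum_uc_u\varphi(u)=\Delta_j\frac{\varphi^{(j)}(0)}{j!},\qquad\sum_u|c_u|\le2\Delta_j(2k^2/\ell)^j.$$
Then $f_j(x)=\sum c_ux^{Lu}$ has the stated moments and norm.

To see that $f_j$ is integral, note that for $1\le i\le k,$
$$\binom ui=(-1)^{i-1}\frac ui\prod_{r=1}^{i-1}\Big(1-\frac ur\Big).$$
The coefficient of $u^j$ here is a sum of terms $\pm1/(r_1\cdots r_j)$ with distinct $r_1,\dots,r_j\in[k].$ For every $p,$
$$\ord_p(r_1\cdots r_j)\le\sum_{b\ge1}\min\{j,\lfloor k/p^b\rfloor\}=\ord_p\Delta_j.$$
Hence the numbers $\sum_uc_u\binom ui,$ $0\le i\le k,$ are integers. They are the first $k+1$ Taylor coefficients of $\sum c_ux^u$ at $1.$ Thus $f_j$ differs from an integer polynomial by a multiple of $(x^L-1)^{k+1},$ which is divisible by $G.$
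\end{proof}

We now apply these results to uncorrelatedness sets.

\begin{theorem}\label{upper}
For all sufficiently large $k$ and every $\A\subseteq Q_k,$ the number $N(\A)$ exists and
$$\log N(\A)\le\Theta+O\big(\sqrt{k\log k}\big),\qquad
\Theta:=\max_{(j,l)\in Q_k\setminus\A}\frac{\log(\Delta_j\Delta_l)}{j+l+1}.$$
Here $\Theta=0$ if $\A=Q_k,$ and the implied constant is absolute.
\end{theorem}

\begin{proof}
Fix an absolute constant $c>0$ with $e^{c\omega}\ge\max\{4k^2L,n_1^{10}\}.$ Choose $n$ such that $n/L$ is a power of $2$ and
$$e^{\Theta+c\omega}\le n\le2e^{\Theta+c\omega}.$$
Chebyshev's bound gives $\log\Delta_j=O(jk),$ so $\log n=O(k).$

{\it The target.} Put
$$F=\sum_{(j,l)\in Q_k\setminus\A}f_j(x)f_l(y).$$
This matrix is balanced, and for $(j,l)\in Q_k$ we have $M_{j,l}(F)=0$ exactly when $(j,l)\in\A.$ By Lemmas \ref{div} and \ref{f}, $J/n+F$ is integral. Each term of $F$ has norm at most
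$$4\big(ne^{-c\omega}\big)^{j+l+1}\Big(\frac{2k^2L}{n}\Big)^{j+l}\le4ne^{-c\omega},$$
so $\|F\|\le4k^2ne^{-c\omega}.$

{\it The prescribed entries.} Let $\rho=2^{1/20}$ and $s=\lceil3\log_2n\rceil,$ and take $W_0,\dots,W_q$ from Lemma \ref{null}. Since $q<n^{1/10},$ the prime number theorem provides distinct primes
$$d_{ir}\in\big(\rho^{2r}\sqrt n,\ \rho^{2r+1}\sqrt n\,\big],\qquad0\le i\le q,\quad1\le r\le s.$$
Put $W_{ir}=W_i(x^{d_{ir}},y^{d_{ir}}).$ These trades are congruent to zero by (b). They are pairwise disjoint because $d_{ir}>n_1,$ and their indices are at most $2n^{4/5}n_1<n.$ Let $P_0$ be the sum of $x^ny^n$ and all their negative parts. Then $\|P_0\|\le1+sn_1^2\le\sqrt n.$

The left side of \eqref{size} is at most $4k^2ne^{-c\omega}+3ne^{-c\omega/2},$ while $(2g\log n)^C=k^{O(1)}.$ So Theorem \ref{exact} gives a permutation matrix $P\equiv J/n+F$ containing $P_0.$ Add each $W_{ir}$ to $P$ independently with probability $1/2.$ Let $\pi$ be the resulting permutation, $X\sim\Unif[n]$ and $Y=\pi(X).$ For every outcome we have $\pi(n)=n$ and, by (a) and \eqref{cov},
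$$\U(X,Y)\cap Q_k=\A.$$

{\it Points outside the square.} Let $(j,l)\notin Q_k,$ and choose $i$ with $M_{j,l}(W_i)\ne0.$ We have $M_{j,l}(W_{ir})=d_{ir}^{\,j+l}M_{j,l}(W_i).$ As $j+l\ge20,$ these numbers at least double in modulus when $r$ increases by one. Their $2^s$ subset sums are therefore distinct. Conditioning on the choices for the other values of $i,$ we see that $(j,l)\in\U(X,Y)$ with probability at most $2^{-s}\le n^{-3}.$ Since $4n^2\cdot n^{-3}<1,$ some outcome excludes all $(j,l)\notin Q_k$ with $j,l<2n.$

If $j\ge2n$ and $l\ge1,$ then every outcome satisfies
$$\sum_{u=1}^n\Big(\frac un\Big)^j\cdot\frac1n\sum_{u=1}^n\Big(\frac un\Big)^l
\le\frac1{1-e^{-2}}\cdot\frac{n+1}{2n}<1\le\sum_{u=1}^n\Big(\frac un\Big)^j\Big(\frac{\pi(u)}n\Big)^l,$$
where the last inequality uses $\pi(n)=n.$ Hence $\Cov(X^j,Y^l)>0.$ The case $l\ge2n$ is symmetric. For the chosen outcome, $\U(X,Y)=\A.$
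\end{proof}

Comparison with Section \ref{sec:sets} gives the main result.

\begin{theorem}\label{main}
Every finite subset of ${\mathbb N}^2$ is the uncorrelatedness set of completely dependent $X,Y\sim\Unif[n]$ for some $n.$ As $k\to\infty,$ relations \eqref{worst} and \eqref{square} hold, and \eqref{punct} holds for each fixed $(j,l)\in{\mathbb N}^2.$
\end{theorem}

\begin{proof}
A finite set lies in $Q_k$ for all large $k,$ so Theorem \ref{upper} gives the first assertion. Together with Proposition \ref{lowsq}, it also gives \eqref{square}.

By the prime number theorem, $\log\operatorname{lcm}(1,\dots,\lfloor k/i\rfloor)\le k/i+\delta_k$ for all $i\in[k],$ where $0\le\delta_k=o(k).$ Hence $\log\Delta_j\le kH_j+j\delta_k$ and, uniformly over $\A\subsetneq Q_k,$
\begin{equation}\label{general}
\log N(\A)\le k\max_{(j,l)\in Q_k\setminus\A}\kappa(j,l)+o(k).
\end{equation}
This and Theorem \ref{lower} prove \eqref{punct}. Finally, $H_j\le(j+1)/2,$ whence
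$$\kappa(j,l)\le\frac{j+l+2}{2(j+l+1)}\le\frac23=\kappa(1,1).$$
Now \eqref{worst} follows from \eqref{general}, \eqref{square} and the case $j=l=1$ of \eqref{punct}.
\end{proof}

\section{Concluding remarks and open problems}\label{sec:op}

Theorem \ref{main} shows that a finite uncorrelatedness set, however wide, does not prevent one discrete uniform variable from being a function of another. Once the number of values is fixed, however, the linear algebra used in \cite{too} no longer tells which sets such pairs can have. The set $Q_k\setminus\{(1,1)\}$ occurs for $\Unif[k+2]$ by Observation \ref{obs}, whereas its first completely dependent realization needs $e^{(2/3+o(1))k}$ values. If the missing point is $(1,2)$ or $(2,2),$ the constant $2/3$ changes to $5/8$ or $3/5,$ respectively.

We have not shown that \eqref{general} is sharp for every $\A.$ It would be interesting to find the growth of $N(Q_k\setminus{\mathcal B})$ for an arbitrary fixed finite set ${\mathcal B},$ and to decide whether $\log N(Q_k)/\sqrt{k\log k}$ converges. Another natural case is the set $\{(j,l):j+l=k\},$ which is realized in \cite{too} on three-term geometric progressions. Here we have only the upper bound $e^{(2/3+o(1))k},$ and we do not know whether polynomially many values suffice. The determinant problem for $\Unif\{1,2,3\}$ posed in \cite{too} is a separate question and is not addressed by these results.

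\end{document}
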